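# Can a Local Test Safeguard Adaptive Consensus ADMM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive consensus ADMM (ACADMM) lets every worker choose its penalty from a local curvature estimate. It is protected by a correlation test and by a summable bound on penalty changes, which is set very loosely in practice. We ask whether a test on a worker's own iterates can replace that bound. The correlation test cannot. For every positive threshold the method can diverge exponentially while accepting only exact curvatures, and at the recommended threshold it can diverge on least squares with two workers and two unknowns. We then give a different local test that permits non-summable penalty changes. It yields an $O(1/k)$ last-iterate residual rate for bounded iterates, and linear convergence on smooth strongly convex problems, the elastic net and support vector machines.

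## 1. Introduction

Consensus ADMM (Boyd et al., 2011) solves problems of the form

$$\min_{u_i,\,v\in\mathbb R^d}\ \sum_{i=1}^N f_i(u_i)+g(v),\qquad\text{subject to }u_i=v,\tag{1}$$

where $f_i$ and $g$ are closed proper convex functions and only worker $i$ has access to $f_i$. Its speed depends on penalty parameters that are hard to choose in advance.

ACADMM (Xu et al., 2017b) chooses them automatically, using Barzilai–Borwein curvature estimates on each node. It has two safeguards. An estimate is accepted only if the vectors that produced it have correlation above a threshold $\epsilon$. In addition, the relative change of a penalty at iteration $k$ is clipped to $1+C/k^2$. The convergence theory uses only the clip. However, the recommended value $C=10^{10}$ leaves the correlation test to do nearly all the work in a run of a few hundred iterations.

We ask whether the clip can be dropped: *can each worker certify, from its own iterates, that a change of its penalty is safe?*

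We first show that correlation gives no such certificate. Without the clip, ACADMM diverges on a smooth strongly convex problem for every $\epsilon\in(0,1)$ (Theorem 1). It also diverges on quadratics, both at the recommended threshold (Theorem 2) and, for strict thresholds, on an open set of problems (Theorem 3). With the clip, the worst-case transient error is $\exp(\Theta(\sqrt C))$.

We then give a certificate that works. Each worker computes how much residual its last step removed, and spends at most half of that amount on changing its penalty. This needs no extra communication or subproblem solves, and it applies to arbitrary penalty proposals (Theorems 4 and 5).

## 2. Related work

Convergence proofs for ADMM and related methods with varying parameters usually assume summable changes (He et al., 2000; Goldstein et al., 2015; Xu et al., 2017b; Lorenz & Tran-Dinh, 2019; Atenas et al., 2025). For quadratic programs, a recent per-constraint scheme instead spaces its updates so that contraction between them offsets their effect (arXiv:2612.18827). Our test imposes neither summability nor a waiting time.

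Spectral penalties and the correlation test were introduced in AADMM (Xu et al., 2017a). Their model, the Barzilai–Borwein gradient method, converges without safeguards on strongly convex quadratics (Raydan, 1993), although it can cycle on other strongly convex functions (Burdakov et al., 2019). Theorems 2 and 3 show that Raydan's theorem does not carry over to ADMM. We know of no earlier divergence example for spectral ADMM. The difficulty is that the rule must generate the unstable penalties itself. The proof of Theorem 2 uses a path-crossing argument familiar from topological horseshoes (Kennedy & Yorke, 2001).

For constant penalties, He & Yuan (2015) proved that the squared residual is monotone and $O(1/k)$, and Giselsson & Boyd (2017) gave tight linear rates. Our analysis splits the monotonicity argument into one identity per worker. The idea of paying for parameter changes with measured dissipation is borrowed from passivity-based control (Hannaford & Ryu, 2002).

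## 3. Consensus ADMM with spectral penalties

With penalties $\tau_i^k>0$, the iteration is

$$\begin{aligned}
u_i^{k+1}&=\arg\min_u\ f_i(u)+\tfrac{\tau_i^k}{2}\|v^k-u+\lambda_i^k/\tau_i^k\|^2,\\
v^{k+1}&=\arg\min_v\ g(v)+\sum_i\tfrac{\tau_i^k}{2}\|v-u_i^{k+1}+\lambda_i^k/\tau_i^k\|^2,\\
\lambda_i^{k+1}&=\lambda_i^k+\tau_i^k(v^{k+1}-u_i^{k+1}).
\end{aligned}\tag{2}$$

Put $\hat\lambda_i^{k+1}=\lambda_i^k+\tau_i^k(v^k-u_i^{k+1})$. For $k\ge1$, optimality of the subproblems gives

$$\hat\lambda_i^k\in\partial f_i(u_i^k),\qquad -\sum_i\lambda_i^k\in\partial g(v^k).\tag{3}$$

We assume that there is a saddle point $(v^*,\lambda^*)$, meaning $\lambda_i^*\in\partial f_i(v^*)$ and $-\sum_i\lambda_i^*\in\partial g(v^*)$. The weighted squared distance to it is

$$D_k=\sum_i\left(\tau_i^k\|v^k-v^*\|^2+\|\lambda_i^k-\lambda_i^*\|^2/\tau_i^k\right).$$

**The spectral rule.** A pair of vectors $(x,y)$ *passes* if $\langle x,y\rangle>\epsilon\|x\|\|y\|$. For such a pair set

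$$\mathrm{MG}=\langle x,y\rangle/\|x\|^2,\qquad \mathrm{SD}=\|y\|^2/\langle x,y\rangle.$$

The squared correlation is $\mathrm{MG}/\mathrm{SD}$. The curvature estimate is $\mathrm{MG}$ if $2\,\mathrm{MG}>\mathrm{SD}$, and $\mathrm{SD}-\mathrm{MG}/2$ otherwise.

We use the recommended update period of two, with iterate 1 as the first reference point. At each odd $k\ge3$, let $\Delta$ denote the difference between iterates $k$ and $k-2$. Worker $i$ runs an *$\alpha$-test* on $(\Delta u_i,\Delta\hat\lambda_i)$ and a *$\beta$-test* on $(-\Delta v,\Delta\lambda_i)$. Its new penalty $\tau_i^k$ is

- the geometric mean of the two estimates, if both pairs pass;
- the estimate of the passing pair, if only one passes;
- the old penalty, if neither passes.

Finally, $\tau_i^k/\tau_i^{k-1}$ and its reciprocal are clipped at $1+C/k^2$. We call the method *unclipped* when this last step is omitted. The recommended threshold is $\epsilon=0.2$.

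## 4. Divergence analysis

### 4.1. Preliminaries

**Two workers.** All examples have $N=d=2$, $g=0$ and $\lambda_1=-\lambda_2=:\lambda$. While the workers share a penalty $\tau$, one step of (2) reads

$$\hat\lambda_i^++\tau u_i^+=\lambda_i+\tau v,\qquad v^+=\tfrac12(u_1^++u_2^+),\qquad \lambda^+=\tfrac12(\hat\lambda_1^+-\hat\lambda_2^+),\tag{4}$$

where $\hat\lambda_i^+=\nabla f_i(u_i^+)$. We take $f_2=f_1\circ J$, where $J=2P-I$ and $P$ is the orthogonal projector onto a line.

**Normalization.** Replacing $f_i(u)$ by $[f_i(u+v^0)-\langle\lambda_i^0,u\rangle]/\tau^0$ shifts and rescales a run without changing any test. Each divergent run below therefore gives one with the standard initialization $v^0=0$, $\lambda^0=0$, $\tau^0=1$.

### 4.2. Divergence with exact curvature estimates

The first example uses a gradient that resembles a staircase. A large penalty holds the iterates on a flat part, where the rule reads a small curvature. A small penalty holds them on a steep part, where it reads a large one.

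**Theorem 1.** *For every $\epsilon\in(0,1)$ there are strongly convex $f_1,f_2:\mathbb R^2\to\mathbb R$ with Lipschitz gradients for which unclipped ACADMM diverges exponentially from $\lambda^0=0$, $\tau^0=1$ and every $v^0$ in some disc. Every accepted pair has correlation $1$, and its estimate times $I$ is the exact Hessian of $f_i$ near both sampled points.*

*Proof.* **Construction.** Fix an integer $n\ge3$ with $n/\sqrt{n^4-n^2+1}<\epsilon$. Set

$$H=\operatorname{diag}(n^4,1),\quad p=(n,1),\quad q=n(n^2-1)(1,-n),\quad b=H^{-1}q,\quad \Lambda=\frac{(n^2-1)^2}{n^2},$$

and let $P$ project onto $p$. Direct calculation gives

$$p\perp q,\qquad (I-P)Hp=q,\qquad Pb=-\Lambda p.$$

Since $H$ is positive definite, $PHp$ is a nonzero multiple of $p$, and $(I-P)b$ is a nonzero multiple of $q$.

For each coordinate $j$, mark the points $(x,H_{jj}x)$ with $x=\pm\Lambda^mp_j$ as *flat* and those with $x=\pm\Lambda^mb_j$ as *steep*, for $m\in\mathbb Z$. We have $p_1/b_1=n^4/(n^2-1)\in(\Lambda,\Lambda^2)$ and $|b_2|/p_2=\Lambda p_1/b_1$. The two kinds of points therefore alternate along each half-line.

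Draw a horizontal segment through each flat point and a vertical segment through each steep point, extending them until neighbors meet. Together with the origin they form a monotone staircase $\Gamma_j$, invariant under multiplication by $-\Lambda$.

For small $\mu>0$, let $f_1$ be the separable function whose $j$th partial derivative has graph

$$\{(x+\mu y,\ y+\mu x):(x,y)\in\Gamma_j\}.$$

All slopes are $\mu$ or $1/\mu$, so $f_1$ and $f_2=f_1\circ J$ are smooth and strongly convex, with minimizer $0$. Moreover, $\nabla f_i(-\Lambda u)=-\Lambda\nabla f_i(u)$.

Write $c=1-\mu^2$. There is $\varrho>0$ such that, for all small $\mu$,

$$\begin{aligned}
\nabla f_1(u)&=\mu u+cHp&&\text{if }\|u-p\|\le\varrho,\\
(\nabla f_1)^{-1}(y)&=\mu y+cb&&\text{if }\|y-q\|\le\varrho.
\end{aligned}\tag{5}$$

The same formulas hold for $f_2$ with $JHp,\,-q,\,Jb$ in place of $Hp,\,q,\,b$.

**High stage.** Let $\tau=1/\mu$, and take at most four steps from a point with $\|v-p\|\le\varrho/2$ and $\|\lambda\|\le\|q\|$. Solving (4) with the first formula in (5) gives $u_i=v+O(\mu)$. These points lie where the formula is valid, so they are the true iterates. With $\nu=\mu^2/(1+\mu^2)$,

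$$v^+=(1-\nu)(v-\mu cPHp),\qquad \lambda^+=cq+\nu(\lambda-cq).\tag{6}$$

Thus $(u_1,\hat\lambda_1)$ stays near $(p,Hp)$, and $\lambda=q+O(\mu)$ after the first step.

**Low stage.** Let $\tau=\mu$, and take at most four steps from a point with $\|\lambda-q\|\le\varrho/2$ and $\|v-p\|\le\varrho$. In the same way, the second formula in (5) gives $\hat\lambda_i=\lambda_i+O(\mu)$ and

$$\lambda^+=(1-\nu)(\lambda-\mu c(I-P)b),\qquad v^+=-c\Lambda p+\nu(v+c\Lambda p).\tag{7}$$

Thus $(u_1,\hat\lambda_1)$ stays near $(b,Hb)$, and $v=-\Lambda p+O(\mu)$ after the first step.

Start a high stage from $\lambda^0=0$ and $\|v^0-p\|\le\varrho_0$, with $\varrho_0$ small, and follow it with a low stage. Dividing the final state by $-\Lambda$ gives $(p,-q/\Lambda)+O(\mu)$, which is a valid start for another high stage. The constant in this $O(\mu)$ does not depend on the starting point, so errors do not accumulate. It remains to show that the rule produces these stages when $\mu$ and $\varrho_0$ are small.

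**The $\beta$-tests fail.** By (6) and (7), both $\Delta v$ and $\Delta\lambda$ are nonzero between any two points of a stage, including its starting point. Up to sign, their directions are within $O(\mu+\varrho_0)$ of $p$ and $q$. Their correlation is therefore below $\epsilon$.

**The $\alpha$-tests across stages fail.** For such a test, $\Delta u_1$ is close to $b-p$ or to $Pb-b$ (up to the current scale), and $\Delta\hat\lambda_1$ is close to $H\Delta u_1$. The two limiting directions are $(1,n^3)$ and $(1,-n)$. For both, the correlation of $x$ with $Hx$ equals $n/\sqrt{n^4-n^2+1}<\epsilon$. Worker 2 has the reflected limits.

**The $\alpha$-tests inside a stage pass.** In a high stage, $\Delta\hat\lambda_i=\mu\Delta u_i$, where $\Delta u_i=\Delta v\pm\Delta\lambda/\mu\ne0$. In a low stage, $\Delta u_i=\mu\Delta\hat\lambda_i$, where $\Delta\hat\lambda_i=\Delta v/\mu\pm\Delta\lambda\neq0$. Both workers therefore select exactly $\mu$ in the first case and $1/\mu$ in the second.

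Starting with $\tau^0=1/\mu$, the penalty switches at $k=3,7,11,\dots$ and is retained at $k=5,9,\dots$. Hence $\|v^{8j+3}\|\ge\Lambda^j\|p\|/2$. Multiplying the objective by $\mu$ makes $\tau^0=1$. ∎

### 4.3. Divergence on least squares

Write $u_1=(h,l)$, and take

$$f_1(u_1)=\tfrac12(\kappa h^2+l^2),\qquad P=\begin{pmatrix}1-w&s\\ s&w\end{pmatrix},\qquad s=\sqrt{w(1-w)}.$$

The relation $u_2=Ju_1$ is preserved by (4). On these *mirror states*, $v=Pu_1$ and $\lambda=(I-P)\nabla f_1(u_1)$. Consequently $\Delta v\perp\Delta\lambda$, every $\beta$-test fails, and the two workers choose equal penalties. The iteration becomes

$$\begin{aligned}
(\kappa+\tau)h^+&=(w\kappa+(1-w)\tau)h+s(\tau-1)l,\\
(1+\tau)l^+&=s(\tau-\kappa)h+(1-w+w\tau)l.
\end{aligned}\tag{8}$$

Any mirror state can be made the first iterate by choosing $\tau^0v^0$ and $\lambda^0$ as the two components of $\nabla f_1(u_1)+\tau^0u_1$ under $P$ and $I-P$. The $\alpha$-test uses

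$$\mathrm{MG}=\frac{\kappa\Delta h^2+\Delta l^2}{\Delta h^2+\Delta l^2},\qquad \mathrm{SD}=\frac{\kappa^2\Delta h^2+\Delta l^2}{\kappa\Delta h^2+\Delta l^2}.\tag{9}$$

A coordinate that takes the same value at both sampled iterates is invisible in (9), however large it is. Both examples exploit this.

**Theorem 2.** *Let $0\le\epsilon\le0.2$ and $w=0.905$. For all sufficiently large $\kappa$, there is an initialization from which every $\alpha$-test passes and unclipped ACADMM diverges, with $|l|$ growing by a factor of at least $\kappa/100$ every eight iterations.*

*Proof.* **Limit dynamics.** Group the iterations after iterate 1 into stages of four, alternately called high and low. Use the coordinates

$$(x,y,t)=(h/s,\ l,\ \kappa/\tau)\ \text{ in high stages},\qquad (x,y,t)=(-l/s,\ \kappa h,\ \tau)\ \text{ in low stages}.$$

In both systems, as $\kappa\to\infty$, (8) converges uniformly on compact sets with $t>0$ to

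$$x^+=\frac{(wt+1-w)x+y}{1+t},\qquad y^+=wy-s^2(t-1)x.\tag{10}$$

For a difference of iterates, put $Z=(s\Delta x/\Delta y)^2$. On the following ranges, (9) shows that the squared correlation tends to $Z/(1+Z)>0.04$. The test passes, and the new value of $t$ tends to

$$\begin{cases}1+1/Z&\text{in high coordinates, for }1<Z\le\infty,\\ 1/2+1/Z&\text{in low coordinates, for }1/24<Z<1.\end{cases}\tag{11}$$

On compact parts of these ranges, the convergence is uniform and the rule is continuous for large $\kappa$. The two values of $Z$ that one difference has in the two coordinate systems multiply to $\kappa^{-2}$.

**One stage in the limit.** Start at $(x_0,y_0)=(0,1)$, with $t\in I_H=[1,1.2]$ for a high stage or $t\in I_L=[4,8.5]$ for a low stage. With $\theta=1/(1+t)$, two steps of (10) give

$$x_2=\theta\,[2w-(2w-1)\theta],\qquad 1-y_2=(1-w)[1+2w(1-\theta)].$$

So $x_2$ and $Z$ decrease with $t$. The rule then selects $t'$ by (11), and two more steps follow. The endpoint values are rational numbers, shown here rounded.

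| stage | $t$ | $x_2$ | $y_2$ | $Z$ | $t'$ | $x_3$ | $y_3$ | $x_4$ |
|---|---|---|---|---|---|---|---|---|
| high | 1 | .70250 | .81903 | 1.2955 | 1.7719 | .72595 | .69460 | .69544 |
| high | 1.2 | .65537 | .81121 | 1.0361 | 1.9652 | .68766 | .67976 | .66373 |
| low | 4 | .32960 | .76744 | .17269 | 6.2906 | .36693 | .54461 | .36601 |
| low | 8.5 | .18155 | .75115 | .04576 | 22.353 | .19017 | .34650 | .18035 |

On each interval, $Z$ stays in the range required by (11), and $x_4-x_2$ changes sign. Also $t'>1$ and $x_2,x_3,y_2>0$, so $y_4<w^2y_2<y_2$ throughout.

**Crossing paths.** Fix $K$ larger than $2|y_4|/(s^2x_2)$ on both intervals. Call a continuous path of starting states for a stage *crossing* if $y\ne0$, $|x/y|\le K/\kappa$, and $t$ stays in that stage's interval and joins its endpoints. We claim that, for large $\kappa$, every crossing path has a subpath that is mapped to a crossing path for the next stage.

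Normalize $y_0=1$. The four steps depend continuously on the point of the path and are uniformly close to their limits. Therefore

$$\zeta=\kappa s\,|x_4-x_2|/|y_4-y_2|$$

is continuous, vanishes somewhere, and is of order $\kappa$ at both ends. In the coordinates of the next stage, the final test has $Z=\zeta^{-2}$.

If the next stage is low, restrict to a subpath on which $\zeta^2$ traverses $[3,9]$. By (11), the new $t$ covers $I_L$. If it is high, restrict to a subpath on which $\zeta^2$ traverses $[0,1/2]$. The new $t$ is exactly $1$ at $\zeta=0$ and close to $3/2$ at the other end, so it covers $I_H$. In either case, restrict once more so that $t$ stays in the interval and joins its endpoints.

On this subpath, $x_4=x_2+O(1/\kappa)$. The new coordinates are $(-y_4/s,\ \kappa sx_4)$ after a high stage and $(y_4/(\kappa s),\ -sx_4)$ after a low stage. In both cases $|x/y|=|y_4|/(\kappa s^2x_4)\le K/\kappa$, which proves the claim.

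Begin with the path $(x,y)=(0,1)$, $t\in I_H$. The claim gives nested compact subpaths, and any point of their intersection completes infinitely many stages. Each pair of stages multiplies $|l|$ by at least $\kappa s^2(0.655)(0.181)>\kappa/100$. ∎

Theorem 2 requires a special initialization. For strict thresholds, there is an explicit example that survives perturbation.

**Theorem 3.** *Let $0.7\le\epsilon<1$. There is a nonempty open set of pairs of strongly convex quadratics on $\mathbb R^2$, each with condition number below $126$, on which unclipped ACADMM diverges exponentially from the standard initialization.*

*Proof.* Let $\kappa\approx125.88$ solve

$$\frac{(6\kappa-1)(\kappa-6)}{196\,\kappa}=\omega^2,\qquad \omega=\frac{21\sqrt3}{19},$$

and put $w=(6\kappa-1)/(7\kappa-7)$. In the variables $(z,l)=(\sqrt\kappa\,h,\ l)$, the matrices of (8) are

$$\begin{pmatrix}1/2&\omega\\0&6/7\end{pmatrix}\ \text{ for }\tau=\kappa,\qquad \begin{pmatrix}6/7&0\\-\omega&1/2\end{pmatrix}\ \text{ for }\tau=1.$$

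Let $G=36/49$ and $A=6\sqrt3/49$. Four steps with each matrix, recorded at every second step, give

$$(-A,1)\to(12A,G)\to(12A,G^2)\to(12AG,-12G^2)\to-12G^2\,(-A,1).$$

The four values of $(\Delta z/\Delta l)^2$ are $108$, $0$, $1/108$ and $\infty$. The first and third tests fail, because their squared correlation is

$$\frac{109^2}{(1+108/\kappa)(1+108\kappa)}<0.48.$$

The second and fourth differences are eigenvectors of the Hessian, and return exactly $1$ and $\kappa$. So ACADMM follows this orbit, which grows by $12G^2>6.47$ per cycle.

We next show that the orbit is attracting up to scale, allowing non-mirror states and unequal penalties. Along the orbit, $\Delta v$ and $\Delta\lambda$ are orthogonal. They are nonzero, since vanishing would require $(\Delta z/\Delta l)^2=(\kappa w/(1-w))^{\pm1}$, and $\kappa w/(1-w)>700$. Thus all test outcomes are locally constant, and the eight-step map is smooth near the orbit.

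Each accepted estimate is a Rayleigh quotient at an eigenvector, so its derivative is zero. The nonzero eigenvalues of the Jacobian are therefore those of the linear map obtained by fixing the eight penalties.

That map splits over the planes $u_2=\pm Ju_1$. On the mirror plane it has the eigenvalue $-12G^2$ and determinant $(G^2/16)^2$. On the other plane, $P$ is replaced by $I-P$, which changes $6/7$ to $1/7$ and $\omega$ to $-\omega$. The fourth powers of the two resulting matrices have all entries below $0.34$ in modulus, so they are contractions.

Hence $-12G^2$ is a simple dominant eigenvalue, and the orbit is an attracting fixed point of the map on directions and penalties. Such a fixed point persists under small changes of the Hessians, together with a neighborhood in its basin and a growth factor above $6$. Changes of the linear terms only move the saddle point. The normalization of Section 4.1 completes the proof. ∎

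### 4.4. Effect of the clip

**Corollary 1.** *For each divergent run above, ACADMM with clip $1+C/k^2$ and the same initialization satisfies $\sup_k\|v^k-v^*\|=\exp(\Theta(\sqrt C))$ as $C\to\infty$.*

*Proof.* The unclipped penalties stay in an interval whose endpoints have a fixed ratio $M$. The clip is inactive for $k\le\sqrt{C/M}$, which gives the lower bound.

A step of (2) does not increase the distance to the saddle point in that step's weights (Xu et al., 2017b, Lemma 1). Hence $D_k/D_1$ and $\tau_i^1/\tau_i^k$ are at most $\prod_j(1+C/j^2)\le e^{\pi\sqrt C}$, which gives the upper bound. ∎

For the orbit of Theorem 3 with $C=10^{10}$, the clip is inactive for more than 8900 iterations. Over that time the error grows by a factor above $10^{900}$.

## 5. Convergence analysis

We return to general $N$, $f_i$ and $g$, and place no restriction on how penalties are proposed.

### 5.1. A local bound on adaptivity

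For $k\ge1$, define the local primal and dual residuals and their weighted size by

$$r_i^k=v^k-u_i^k,\qquad d_i^k=\lambda_i^k-\hat\lambda_i^k=\tau_i^{k-1}(v^k-v^{k-1}),$$
$$e_i^k=\tau_i^{k-1}\|r_i^k\|^2+\|d_i^k\|^2/\tau_i^{k-1}.$$

By (3), $(v^k,\lambda^k)$ is a saddle point if all $e_i^k$ vanish.

Define the local *dissipation* by $\delta_i^1=0$ and

$$\delta_i^{k+1}=2\langle u_i^{k+1}-u_i^k,\ \hat\lambda_i^{k+1}-\hat\lambda_i^k\rangle+\tau_i^k\|\sigma_i^{k+1}\|^2,\qquad \sigma_i^{k+1}=u_i^{k+1}-u_i^k-d_i^k/\tau_i^k.\tag{12}$$

It is nonnegative by monotonicity of $\partial f_i$. Its first term is twice the numerator of a one-step $\alpha$-test. We compare it with the residual instead of with the lengths of the two differences.

**Assumption 1.** *For all $i$ and $k\ge1$,*

$$\eta_i^k\,e_i^k\le\tfrac12\delta_i^k,\qquad\text{where }\ \eta_i^k=\max\{\tau_i^k/\tau_i^{k-1},\ \tau_i^{k-1}/\tau_i^k\}-1.$$

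Worker $i$ can check this before it uses $\tau_i^k$, and keeping the old penalty is always allowed.

### 5.2. Preliminaries

**Notation.** Let $\tilde e_i^k$ be $e_i^k$ with the weight $\tau_i^k$ in place of $\tau_i^{k-1}$. Put $\rho_i^k=v^{k-1}-u_i^k$ and

$$E_k=\sum_ie_i^k,\qquad \delta_k=\sum_i\delta_i^k,\qquad \Phi_k=E_k+\delta_k,\qquad Q_k=\sum_i\tau_i^{k-1}\|\rho_i^k\|^2.$$

The definitions give, for $k\ge1$,

$$\begin{gathered}
\rho_i^k=r_i^k-d_i^k/\tau_i^{k-1},\qquad \rho_i^{k+1}=r_i^k-d_i^k/\tau_i^k-\sigma_i^{k+1},\\
\hat\lambda_i^{k+1}-\hat\lambda_i^k=\tau_i^k(r_i^k-\sigma_i^{k+1}).
\end{gathered}\tag{13}$$

**Lemmas.** The first lemma shows that $\Phi_k$ decreases. The second shows that it cannot stay nearly constant for long unless the iterates are far from the saddle point.

**Lemma 1.** *For $k\ge1$ we have $E_{k+1}\le Q_{k+1}$ and*

$$\tau_i^k\|\rho_i^{k+1}\|^2+\delta_i^{k+1}=\tilde e_i^k.$$

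*Under Assumption 1,*

$$\Phi_{k+1}\le Q_{k+1}+\delta_{k+1}=\sum_i\tilde e_i^k\le\Phi_k-\tfrac12\delta_k.\tag{14}$$

*Proof.* Drop indices and write $x=u_i^{k+1}-u_i^k$. The left side of the identity is

$$\tau\|r-x\|^2+2\langle x,\ d+\tau(r-x)\rangle+\tau\|x-d/\tau\|^2=\tau\|r\|^2+\|d\|^2/\tau.$$

Next, $\rho_i^{k+1}=r_i^{k+1}-(v^{k+1}-v^k)$ and $\tau_i^kr_i^{k+1}=\lambda_i^{k+1}-\lambda_i^k$. Therefore

$$Q_{k+1}-E_{k+1}=-2\Big\langle\sum_i(\lambda_i^{k+1}-\lambda_i^k),\ v^{k+1}-v^k\Big\rangle\ge0$$

by (3). Finally, $\tilde e_i^k\le(1+\eta_i^k)e_i^k\le e_i^k+\delta_i^k/2$. ∎

**Lemma 2.** *Suppose Assumption 1 holds. Let $k,m\ge1$, suppose $D_j\le R^2$ for $k\le j<k+m$, and put $S=\Phi_k-\Phi_{k+m+1}$. Then*

$$m\,\Phi_{k+m}\le\sqrt{2D_k\Phi_k}+3R\sqrt{mS}+2S.\tag{15}$$

*Proof.* Write $a^j=v^j-v^*$ and $b_i^j=\lambda_i^j-\lambda_i^*$. For $j\ge1$ define

$$\phi_{j+1}=\sum_i\langle\rho_i^{j+1},\ \tau_i^ja^j-b_i^j\rangle-Q_{j+1}.\tag{16}$$

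Expanding gives

$$\phi_{j+1}=\sum_i\langle u_i^{j+1}-v^*,\ \hat\lambda_i^{j+1}-\lambda_i^*\rangle-\Big\langle a^j,\sum_ib_i^j\Big\rangle,$$

which is nonnegative by (3) and monotonicity.

Since $\tau_i^ja^{j+1}-b_i^{j+1}=\tau_i^ja^j-b_i^j-\tau_i^j\rho_i^{j+1}$, we also have $\phi_j=\sum_i\langle\rho_i^j,\ \tau_i^{j-1}a^j-b_i^j\rangle$ for $j\ge2$. Subtract this from (16) and use (13):

$$\begin{aligned}
Q_{j+1}+\phi_{j+1}-\phi_j=\sum_i\Big[&(\tau_i^j-\tau_i^{j-1})\langle r_i^j,a^j\rangle+\Big(\frac1{\tau_i^j}-\frac1{\tau_i^{j-1}}\Big)\langle d_i^j,b_i^j\rangle\\
&-\langle\sigma_i^{j+1},\ \tau_i^ja^j-b_i^j\rangle\Big].
\end{aligned}$$

Note that $(\tau_i^j-\tau_i^{j-1})^2/(\tau_i^j\tau_i^{j-1})\le\eta_i^j$. By Cauchy–Schwarz, the first two terms sum to at most $(D_j\sum_i\eta_i^je_i^j)^{1/2}\le\sqrt{D_j\delta_j/2}$. The third sums to at most $\sqrt{2D_j\delta_{j+1}}$.

Cauchy–Schwarz in (16), together with (14), also gives $Q_{k+1}+\phi_{k+1}\le\sqrt{2D_k\Phi_k}$. Add to this the bounds for $j=k+1,\dots,k+m-1$, and drop $\phi_{k+m}\ge0$:

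$$\sum_{j=k+1}^{k+m}Q_j\le\sqrt{2D_k\Phi_k}+\frac{3R}{\sqrt2}\sum_{j=k+1}^{k+m}\sqrt{\delta_j}.$$

Over this range of $j$, (14) gives $\sum_j\delta_j\le2S$ and $\Phi_{k+m}\le Q_j+\delta_j$. One more application of Cauchy–Schwarz proves (15). ∎

### 5.3. Convergence criteria

**Theorem 4.** *Suppose Assumption 1 holds and $D_k\le R^2$ for all $k\ge1$. Then*

$$E_k\le\frac{\max\{392R^2,\ 16E_1\}}{k}.$$

*Proof.* Put $A_k=k\Phi_k$. For $k\ge8$, apply (15) with $m=k$ and $S\le\Phi_k$ to get

$$A_{2k}\le7R\sqrt{A_k}+A_k/2.$$

Also $A_k\le8\Phi_1=8E_1$ for $k\le8$. By induction, $A_k\le\max\{196R^2,8E_1\}$ whenever $k$ is a power of two. Monotonicity of $\Phi_k$ extends the bound to all $k$ at the cost of a factor two. ∎

This is the order known for a constant penalty, and the total variation of the penalties does not appear in it. We now give conditions that ensure boundedness. In the rest of this section, Assumption 1 holds and all penalties lie in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$.

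**Lemma 3.** *If $\nabla f_i$ is $L$-Lipschitz, then $\tau_i^k\|r_i^k\|^2\le(2+L/\tau_i^k)\,\delta_i^{k+1}$. If $f_i$ is also $\mu$-strongly convex, then*

$$\tilde e_i^k\le\big(2+\max\{\tau_i^k/\mu,\ L/\tau_i^k\}\big)\,\delta_i^{k+1}.$$

*Proof.* Let $x$ and $y$ be the increments of $u_i$ and $\hat\lambda_i$ in (12). Strong monotonicity (with $\mu=0$ allowed) and cocoercivity give

$$\delta\ge\left(\mu\|x\|^2+\tfrac\tau2\|\sigma\|^2\right)+\left(\|y\|^2/L+\tfrac\tau2\|\sigma\|^2\right).$$

We have $d/\tau=x-\sigma$ and $\tau r=y+\tau\sigma$. By Cauchy–Schwarz, $\tau\|r\|^2$ is at most $2+L/\tau$ times the second bracket. If $\mu>0$, then $\|d\|^2/\tau$ is at most $2+\tau/\mu$ times the first. ∎

**Proposition 1.** *The iterates are bounded, so that Theorem 4 applies, in each of the following cases.*

1. *Every $\nabla f_i$ is Lipschitz, and $F=\sum_if_i+g$ has bounded sublevel sets.*
2. *Every $f_i$ is Lipschitz, and $g$ is strongly convex.*
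3. *Every $f_i$ is finite-valued, and all workers stop adapting if $v^k$ ever leaves a prescribed ball.*

*Proof.* The residuals are bounded by (14). In all three cases $f_i$ is finite-valued, so its subgradients are bounded on bounded sets. It therefore suffices to bound $v^k$.

In case 1, let $T=\sum_i\tau_i^{k-1}$ and $x=v^k-v^{k-1}$. By (3), the vector $\sum_i[\nabla f_i(v^k)-\nabla f_i(u_i^k)]-Tx$ is a subgradient of $F$ at $v^k$. With $L$ a common Lipschitz constant, for $k\ge2$,

$$F(v^k)-F(v^{k-1})\le L\|x\|\sum_i\|r_i^k\|-T\|x\|^2\le\frac{L^2}{4T}\Big(\sum_i\|r_i^k\|\Big)^2.$$

The right side is summable by Lemma 3 and (14), so $F(v^k)$ is bounded above.

In case 2, $\lambda_i^k=\hat\lambda_i^k+d_i^k$ is bounded. Then (3) and strong convexity of $g$ bound $v^k$.

In case 3, either $v^k$ stays in the ball, or the penalties are eventually constant and $D_k$ is eventually nonincreasing. ∎

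**Theorem 5.**

1. *Suppose each $f_i$ is $\mu_i$-strongly convex with $L_i$-Lipschitz gradient. Then, for $k\ge2$,*

$$\Phi_{k+1}\le\left(1-\frac1{4+2\max_i\max\{\tau_i^{k-1}/\mu_i,\ L_i/\tau_i^{k-1}\}}\right)\Phi_k.$$

2. *Suppose all $f_i$ and $g$ are piecewise linear-quadratic and the iterates are bounded. Then $\Phi_k$ decays geometrically.*

*In both cases, $(v^k,\lambda^k)$ converges R-linearly to a saddle point.*

*Proof.* For part 1, (14) gives $\Phi_k\le\sum_i\tilde e_i^{k-1}$. Lemma 3 bounds this by a multiple of $\delta_k$. Substituting into $\Phi_{k+1}\le\Phi_k-\delta_k/2$ gives the claim.

For part 2, consider the set-valued map that sends $(r,d)$ to all $(v,\lambda)$ satisfying $\lambda_i-d_i\in\partial f_i(v-r_i)$ and $-\sum_i\lambda_i\in\partial g(v)$. Its graph is a finite union of polyhedra. Such a map is locally upper Lipschitz at every point (Robinson, 1981). Theorem 4 gives $E_k\to0$, so for large $k$ the distance from $(v^k,\lambda^k)$ to the set of saddle points is $O(\sqrt{\Phi_k})$.

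Apply Lemma 2 with the saddle point nearest to $(v^k,\lambda^k)$. Every later step has length $O(\sqrt{\Phi_k})$. Thus, for a constant $B$ independent of $k$ and $m$, we have $D_k\le B^2\Phi_k$ and may take $R=B(1+m)\sqrt{\Phi_k}$. If $\Phi_k>0$, write $\vartheta=S/\Phi_k$. Then (15) gives

$$m(1-\vartheta)\le\sqrt2B+3B(1+m)\sqrt{m\vartheta}+2\vartheta.$$

For a fixed $m\ge2B$, this bounds $\vartheta$ away from zero. So $\Phi_k$ contracts by a fixed factor every $m+1$ iterations.

In both parts the step lengths decay geometrically. The iterates therefore converge R-linearly, and their limit is a saddle point by (3). ∎

Assumption 1 does permit non-summable changes. In the setting of part 1, the proof gives $\delta_k\ge\gamma E_k$ for a constant $\gamma>0$. At every iteration $k\ge2$, at least one worker may therefore change its penalty by a factor of $1+\gamma/2$.

## 6. Locally safeguarded ACADMM & applications

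**Algorithm 1.** Choose $v^0$, $\lambda_i^0$ and $\tau_i^0\in[\tau_{\min},\tau_{\max}]$. For $k=1,2,\dots$:

1. Compute $u_i^k$, $v^k$ and $\lambda_i^k$ by (2).
2. On each node, compute $M_i=1+\delta_i^k/(2e_i^k)$, with $M_i=\infty$ if $e_i^k=0$.
3. On each node, propose a penalty by the spectral rule or by any other rule.
4. Obtain $\tau_i^k$ by projecting the proposal onto $[\tau_i^{k-1}/M_i,\ M_i\tau_i^{k-1}]\cap[\tau_{\min},\tau_{\max}]$.

The test costs a few inner products per worker, and the algorithm satisfies Assumption 1 by construction. It covers the three learning problems studied by Xu et al. (2017b).

**Elastic net regression.** The losses are smooth, the objective is coercive, and all terms are piecewise linear-quadratic. Proposition 1 and Theorem 5 give linear convergence.

**Sparse logistic regression.** The losses are smooth and the $\ell_1$ term makes the objective coercive. Theorem 4 gives $E_k=O(1/k)$.

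**Support vector machines.** Hinge losses are Lipschitz and piecewise linear, and the regularizer is a strongly convex quadratic. Convergence is again linear.

**The examples of Section 4.** These are smooth and strongly convex, so Algorithm 1 converges linearly on them from every starting point.

## 7. Conclusion

The correlation test does not stabilize ACADMM, even on least squares and even when the accepted curvatures are exact. Comparing each worker's dissipation with its residual gives a local safeguard that does not require summable changes.

The examples are worst-case constructions and do not show that divergence is typical. At the recommended threshold, we have not shown that it occurs on an open set of quadratics. We also leave open whether Assumption 1 with bounded penalties keeps the iterates bounded on every convex problem. Algorithm 1 has not been tested numerically.
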